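\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[1]

\begin{document}

\title{Profit allocation in agricultural supply networks: where quantity discounts allow stable cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributors who choose how much to order in a single period and who share, along fixed routes, services such as farm purchases, carriers and cold stores. Each service has a continuous unit price that does not increase with its total load. Neither bills nor revenues need be concave. We prove that the profit game always has a nonempty core if the route system is $\gamma$-acyclic in the sense of Fagin. The converse holds under a local access condition, which is met whenever the initial segments of routes are also routes. On a $\gamma$-acyclic system there is one flat price per service such that giving each distributor his individual profit at those prices is a core allocation. This extends the constant returns equivalent solution of Mas-Colell and Moulin from one good to networks. When the farmers are also players and harvests are not depleted, we determine exactly which payments to the farmers are stable on these systems. Finally, on an arbitrary route system, stability is restored if breakaway coalitions keep only a fraction $1-1/e$ of their discounts, and no larger fraction works for all systems.
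\end{abstract}

\section{Introduction}

An agricultural product is usually paid for several times before it reaches a market. It is bought at the farm, cooled, packed and carried over one or more legs, and each of these services tends to be cheaper per kilogram for larger volumes. Distributors therefore gain by consolidating their orders, although their partners at the farm need not be their partners on the road. Such an alliance can last only if its profit can be divided so that no group prefers to operate alone.

Guardiola et al. (2007) used cooperative game theory to study joint ordering from one supplier, and Guardiola et al. (2023) considered several suppliers with capacities fixed by bilateral contracts. Our starting point is the multidistributor-farmer game (MDF-game) of Bekolli, Guardiola and Meca (2023). It has two layers of discounts, on purchases and on transport, and neither bill is required to be concave. Those authors prove that the core is nonempty when the compensation for unsold produce is sustainable and the harvest is not depleted. In their model, however, transport is private and the purchase discount disappears once the farmer joins, so the problem of the grand coalition separates across distributors. This leaves open whether cooperation is stable when several discounts are shared by overlapping groups.

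Two cases of this question are understood. If all bills are concave, the game is convex on every network with fixed routes (Topkis, 1987; see Panova, 2023, for fixed costs on a tree). Concavity excludes common tariffs, such as a lower rate on all kilograms once a threshold is reached. If there is only one shared service, a decreasing unit price suffices: the constant returns equivalent solution of Mas-Colell (1980) and Moulin (1987) is in the core. Chen (2009) obtains core allocations with random demand and a discount from a single source. For several goods, Sharkey (1979) proves existence under quasi-convexity of costs and restrictions on preferences, and Coviello et al. (2015) treat threshold discounts with stability against unilateral deviations. We know of no earlier characterization of the networks on which decreasing unit prices alone guarantee a nonempty core.

Our contributions, all for fixed routes and continuous nonincreasing unit prices, are as follows:

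\begin{itemize}
\item The core is always nonempty on a $\gamma$-acyclic route system, and it contains an allocation generated by flat prices. Among route systems with local access, no others guarantee a nonempty core (Theorem \ref{main}). One farm and two optional shared services can already produce an empty core. Existence extends to risk-averse distributors with random revenues (Proposition \ref{ntu}).

\item On a $\gamma$-acyclic system with undepleted harvests, a nonnegative vector of payments to the farmers is part of a core allocation if and only if no group of farmers receives more than its marginal contribution (Theorem \ref{farmers}).

\item On every route system, it is enough to withhold a fraction $1/e$ of the discounts from coalitions that leave. This constant is sharp (Theorem \ref{share}).
\end{itemize}

The existence proof has two steps. The KKMS theorem gives flat prices together with a balanced family of plans, each of which reaches some of the discounts. A coupling lemma then combines these plans into one that reaches all of them. The use of an equivalent flat price is due to Mas-Colell and Moulin, and gluing distributions along an acyclic structure goes back to Vorob'ev (1962). Our counterexamples adapt the odd cycles familiar from facility location games (Kolen, 1983; Goemans and Skutella, 2004).

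Section 2 collects the known results that we use. Section 3 introduces the model and proves the characterization. Section 4 adds the farmers as players, Section 5 treats arbitrary networks, and Section 6 concludes.

\section{Preliminaries on cooperative games and graphs}

A TU-game $(N,v)$ is a finite set $N$ with a function $v:2^N\to\R$ such that $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$. The core is
\[
Core(N,v)=\{x\in\R^N: x(N)=v(N)\text{ and }x(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]
A family $\mathcal D$ of nonempty subsets of a finite set $I$ is balanced if there are weights $\lambda_D>0$ with $\sum_{D\in\mathcal D:\,i\in D}\lambda_D=1$ for each $i\in I$. By Bondareva (1963) and Shapley (1967), the core is nonempty if and only if $\sum_S\lambda_Sv(S)\le v(N)$ for every balanced family on $N$ and all such weights. The game is then called balanced.

We use two further results. A \emph{domino} is a cycle on six vertices with one chord, which joins two opposite vertices.

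\begin{description}
\item[(KKMS)] (Shapley, 1973.) Let $\Delta$ be the unit simplex in $\R^I$, and let $\Delta_J$ be its face of vectors supported in $J$. Let $K_D$, $\emptyset\ne D\subseteq I$, be closed, possibly empty, subsets of $\Delta$ with $\Delta_J\subseteq\bigcup_{D\subseteq J}K_D$ for all nonempty $J\subseteq I$. Then $\bigcap_{D\in\mathcal D}K_D\neq\emptyset$ for some balanced family $\mathcal D$.

\item[(BM)] (Bandelt and Mulder, 1986.) A nonempty finite bipartite graph with no induced cycle of length at least six and no induced domino has a vertex of degree at most one, or two vertices on the same side with the same neighbors.
\end{description}

A random variable $Z$ \emph{dominates} $W$ if $\Pr(Z\ge t)\ge\Pr(W\ge t)$ for all $t$. In that case, after enlarging the probability space of $W$, one can construct a variable with the law of $Z$ that is always at least $W$. All random variables in our proofs take finitely many values.

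\section{Cooperation in multidistributor supply networks}

Let $N$ be a finite set of non-competing distributors. The model has the following elements:

\begin{itemize}
\item Services. $L$ is a finite nonempty set. A service may be the purchase from a particular farmer, a transport leg or a storage facility.

\item Routes. A \emph{route system} $\mathcal P$ is a family of nonempty subsets of $L$ whose union is $L$. Distributor $i$ has a fixed route $P_i\in\mathcal P$, and his whole order uses every service in $P_i$. A route may have any number of distributors, including none.

\item Tariffs. The unit price $b_\ell:\R_+\to\R$ of service $\ell$ is a continuous nonincreasing function of its load. The bill is $B_\ell(y)=b_\ell(y)\,y$.

\item Revenues. Distributor $i$ chooses his order in a compact set $X_i\subset\R_+$ that contains $0$. His revenue net of private costs is a continuous function $R_i:X_i\to\R$ with $R_i(0)=0$.
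\end{itemize}

We call these data a \emph{network situation} on $\mathcal P$. In Bekolli et al. (2023) there is one shared service and $R_i(q)=(p_i(q)-t_i(q))q$, where $p_i$ is the selling price and $t_i$ the unit cost of private transport.

A \emph{plan} is a vector $q\in\prod_{i\in N}X_i$. It is a plan of $S\subseteq N$ if $q_i=0$ for $i\notin S$. The load that it puts on service $\ell$ is $y_\ell(q)=\sum_{i:\,\ell\in P_i}q_i$.

\begin{definition}
The network game $(N,u)$ of a network situation is given by
\[
u(S)=\max\Big\{\sum_{i\in S}R_i(q_i)-\sum_{\ell\in L}B_\ell(y_\ell(q)): q\text{ is a plan of }S\Big\}.
\]
\end{definition}

\begin{definition}\label{acyclic}
An obstruction consists of a set $Y=\{\ell_1,\dots,\ell_k\}$ of $k\ge3$ services and routes $A_1,\dots,A_k\in\mathcal P$ of one of two kinds:
\begin{itemize}
\item a cycle: $A_j\cap Y=\{\ell_j,\ell_{j+1}\}$ for all $j$, where $\ell_{k+1}=\ell_1$;
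\item a domino: $k=3$, $A_1\cap Y=\{\ell_1,\ell_2\}$, $A_2\cap Y=\{\ell_2,\ell_3\}$ and $A_3\supseteq Y$.
\end{itemize}
The route system is $\gamma$-acyclic if it has no obstruction.
\end{definition}

This is one of the forms of hypergraph acyclicity that Fagin (1983) introduced for databases. It says that the bipartite incidence graph of routes and services satisfies the hypothesis of (BM). It holds for a distribution tree leaving one farm, for a collection tree leading from many farms to one port, and for any system whose incidence graph is a forest. Two farmers and two carriers, used in all four combinations, form a cycle. One farmer with two optional services, used separately and together, gives a domino.

Only for the necessity of $\gamma$-acyclicity do we use the following assumption.

\begin{description}
\item[(LA)] Local access. For every nonempty $Y\subseteq L$, some route contains exactly one service of $Y$.
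\end{description}

LA holds if every service can be hired on its own. It also holds if routes are paths and every initial segment of a route is a route, since a route that meets $Y$ can then be cut after its first service in $Y$.

\medskip
We now describe the allocations that we seek. Given flat prices $c\in\R^L$, distributor $i$ can earn on his own
\[
\pi_i(c)=\max_{q_i\in X_i}\{R_i(q_i)-c(P_i)q_i\}.
\]
His \emph{regret} from ordering $q_i$ is
\begin{equation}\label{regret}
\rho_i(c,q_i)=\pi_i(c)-R_i(q_i)+c(P_i)q_i .
\end{equation}
The \emph{gain} on service $\ell$ is $g_\ell(c,y)=y\max\{c_\ell-b_\ell(y),0\}$, which is nonnegative and nondecreasing in $y$. Put
\[
\Phi(c,q)=\sum_{\ell\in L}g_\ell(c,y_\ell(q))-\sum_{i\in N}\rho_i(c,q_i).
\]

\begin{definition}
We call $c\in\R^L$ a vector of equivalent prices if
\begin{itemize}
\item[(E1)] $\Phi(c,q)\le0$ for every plan $q$;
\item[(E2)] some plan $q^*$ satisfies $\Phi(c,q^*)=0$ and $b_\ell(y_\ell(q^*))\le c_\ell$ for all $\ell\in L$.
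\end{itemize}
\end{definition}

Condition (E1) says that the grand coalition cannot earn more than $\sum_i\pi_i(c)$, even if it may choose, service by service, between the tariff and the flat price. By (E2), it earns that amount with the tariffs alone.

Lemma \ref{stable} and Proposition \ref{exist} use only the following property of the regrets, and they hold for any functions that have it.

\begin{description}
\item[(R)] Each $\rho_i:\R^L\times X_i\to\R$ is continuous, and $\min_{q_i\in X_i}\rho_i(c,q_i)=0$ for every $c$.
\end{description}

\begin{lemma}\label{stable}
Let $c$ be a vector of equivalent prices. For every plan $q$ of a coalition $S$,
\begin{equation}\label{key}
\sum_{i\in S}\big(c(P_i)q_i-\rho_i(c,q_i)\big)\le\sum_{\ell\in L}B_\ell(y_\ell(q)),
\end{equation}
with equality for $S=N$ and $q=q^*$. In particular, for the regrets (\ref{regret}), $\pi(c)\in Core(N,u)$.
\end{lemma}

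\begin{proof}
Complete $q$ to a plan $q'\ge q$ by giving every distributor outside $S$ an order with zero regret. Since gains are nondecreasing,
\[
0\ge\Phi(c,q')\ge\sum_{\ell\in L}\big(c_\ell y_\ell(q)-B_\ell(y_\ell(q))\big)-\sum_{i\in S}\rho_i(c,q_i).
\]
This is (\ref{key}), because $\sum_\ell c_\ell y_\ell(q)=\sum_{i\in S}c(P_i)q_i$. For $S=N$ and $q=q^*$, both inequalities are equalities by (E2). With the regrets (\ref{regret}), the left side of (\ref{key}) equals $\sum_{i\in S}(R_i(q_i)-\pi_i(c))$, which gives the last claim.
\end{proof}

The next lemma is the only step of the existence proof that uses the shape of the network. Let $\Omega$ be a finite set with a measure $\lambda$ of total mass at least one. A random variable $Z$ \emph{covers} a function $f:\Omega\to\R_+$ if
\[
\Pr(Z\ge t)\ge\min\{1,\lambda(f\ge t)\}\quad\text{for all }t.
\]
Let $\lambda^f\le\lambda$ be a probability measure obtained by taking mass from $\lambda$, in decreasing order of $f$, until the total is one. Then $\lambda^f(f\ge t)=\min\{1,\lambda(f\ge t)\}$. We have two consequences:
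\begin{itemize}
\item[(a)] if $\omega$ has law $\lambda^f$, then $f(\omega)$ covers $f$;
\item[(b)] if $Z$ covers $f$ and $\omega$ has any probability law $\mu\le\lambda$, then $Z$ dominates $f(\omega)$.
\end{itemize}

\begin{lemma}\label{coupling}
Let $\mathcal P$ be $\gamma$-acyclic, and suppose that $Z_i$ covers $f_i$ for each $i\in N$. Then the $Z_i$ can be given a joint law, with their marginal laws unchanged, such that $\sum_{i:\,\ell\in P_i}Z_i$ covers $\sum_{i:\,\ell\in P_i}f_i$ for every $\ell\in L$.
\end{lemma}

\begin{proof}
We first treat two variables. Let $Z$ cover $f$ and $Z'$ cover $f'$. Draw $\omega$ from $\lambda^{f+f'}$. By (b), we can realize $Z$ and $Z'$ so that $Z\ge f(\omega)$ and $Z'\ge f'(\omega)$. By (a), $Z+Z'$ then covers $f+f'$.

Let $G$ be the bipartite graph that joins each distributor to the services of his route. It arises from the incidence graph of $\mathcal P$ by deleting and duplicating route vertices. A domino or a cycle of length at least six has no two vertices with the same neighbors, so $G$ satisfies the hypothesis of (BM), as do its induced subgraphs. We prove the assertion for all such graphs by induction on the number of vertices. The empty graph is trivial. Otherwise one of four cases applies.

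Case 1: a service has at most one user, or has the same users as another service. Delete it and apply induction. Its condition holds automatically.

Case 2: a distributor has no service. Delete him, apply induction, and draw his variable independently.

Case 3: distributor $i$ uses only service $\ell$. Apply induction to $G-i$. The sum $Z$ of the variables of the other users of $\ell$ covers the sum $f$ of their functions. The two-variable step gives a joint law of $(Z,Z_i)$ under which $Z+Z_i$ covers $f+f_i$. Draw $Z_i$ from its conditional law given $Z$. No other service is affected.

Case 4: distributors $i$ and $j$ use the same services. Choose a joint law of $(Z_i,Z_j)$ under which $Z=Z_i+Z_j$ covers $f_i+f_j$. Apply induction to $G-j$, with $Z$ and $f_i+f_j$ assigned to $i$. Then draw $(Z_i,Z_j)$ from its conditional law given its sum $Z$. The sum at every service is preserved.
\end{proof}

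\begin{proposition}\label{exist}
If $\mathcal P$ is $\gamma$-acyclic, every network situation on $\mathcal P$ has a vector of equivalent prices.
\end{proposition}

\begin{proof}
Step 1 (prices). Choose $\Gamma>|b_\ell(y_\ell(q))|$ for all $\ell$ and all plans $q$. Let $I=L\cup\{*\}$. With a point $\alpha$ of the unit simplex in $\R^I$ we associate the prices
\[
c_\ell=-\Gamma+2\Gamma|L|\alpha_\ell,\qquad \ell\in L.
\]
Let $K_{\{*\}}$ be the set of points $\alpha$ at which (E1) holds. For $\emptyset\ne D\subseteq L$, let $K_D$ be the set of points at which some maximizer $q$ of $\Phi(c,\cdot)$ satisfies
\begin{equation}\label{active}
b_\ell(y_\ell(q))\le c_\ell\ \text{ for }\ell\in D,\qquad b_\ell(y_\ell(q))\ge c_\ell\ \text{ for }\ell\in L\setminus D.
\end{equation}
All other sets $K_D$ are empty. These sets are closed, by continuity and the compactness of the set of plans.

To check the covering condition, take $\alpha\in\Delta_J$ and a maximizer $q$ of $\Phi(c,\cdot)$. Put $D=\{\ell:b_\ell(y_\ell(q))<c_\ell\}$. Since $c_\ell=-\Gamma$ for $\ell\notin J$, we have $D\subseteq J$. If $D\neq\emptyset$, then $\alpha\in K_D$. If $D=\emptyset$, all gains vanish at $q$, so $\Phi(c,q)\le0$ and $\alpha\in K_{\{*\}}$. In this case $c_\ell<\Gamma$, and hence $\alpha_\ell<1/|L|$, for every $\ell$. Thus $\alpha_*>0$ and $*\in J$, as required.

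By (KKMS), the sets indexed by some balanced family have a common point. Fix its prices $c$. The family must contain $\{*\}$, so (E1) holds. Its other members form a balanced family $\Omega$ on $L$, with weights $\lambda_D$. For each $D\in\Omega$, take a maximizer $q^D$ that satisfies (\ref{active}). A plan with zero regrets has $\Phi\ge0$, so $\Phi(c,q^D)=0$.

Step 2 (one plan). The measure $\lambda$ on $\Omega$ has mass at least one. Put $f_i(D)=q_i^D$, and give $Z_i$ the law of $f_i$ under $\lambda^{f_i}$. By (a) and Lemma \ref{coupling}, these variables can be joined into a random plan $Z$ such that $y_\ell(Z)$ covers $D\mapsto y_\ell(q^D)$ for every $\ell$. Since $\lambda^{f_i}\le\lambda$ and regrets are nonnegative,
\begin{equation}\label{r}
\E\,\rho_i(c,Z_i)\le\sum_{D\in\Omega}\lambda_D\,\rho_i(c,q_i^D).
\end{equation}

Fix $\ell$. The restriction of $\lambda$ to $\{D:\ell\in D\}$ is a probability measure. By (b), $y_\ell(Z)$ dominates $y_\ell(q^D)$ when $D$ is drawn from it. Gains are nondecreasing, and $g_\ell(c,y_\ell(q^D))=0$ when $\ell\notin D$. Therefore
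\begin{equation}\label{g}
\E\,g_\ell(c,y_\ell(Z))\ge\sum_{D\in\Omega}\lambda_D\,g_\ell(c,y_\ell(q^D)).
\end{equation}
The same dominance gives $y_\ell(Z)\ge\min_{D\ni\ell}y_\ell(q^D)$ with probability one. By (\ref{active}), $b_\ell(y_\ell(Z))\le c_\ell$ with probability one.

From (\ref{r}) and (\ref{g}) we obtain $\E\,\Phi(c,Z)\ge\sum_D\lambda_D\Phi(c,q^D)=0$. By (E1), $\Phi(c,Z)=0$ with probability one. Hence any value that $Z$ takes with positive probability is a plan as in (E2).
\end{proof}

For the converse, we use distributors whose orders lose money but lift a load over a discount threshold. We say that distributor $i$ has \emph{lot} $\beta$ and \emph{revenue} $r$ if $X_i=\{0,\beta\}$ and $R_i(\beta)=r$.

\begin{proposition}\label{counter}
If $\mathcal P$ satisfies LA and is not $\gamma$-acyclic, some network game on $\mathcal P$ has an empty core.
\end{proposition}

\begin{proof}
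Take an obstruction as in Definition \ref{acyclic}. By LA, some route $A_0$ meets $Y$ in exactly one service. By rotating the cycle or reflecting the domino, we may assume one of two cases:
\begin{itemize}
\item[I.] $A_0\cap Y=\{\ell_2\}$;
\item[II.] the obstruction is a domino and $A_0\cap Y=\{\ell_1\}$.
\end{itemize}
Three distributors $a_1,a_2,a_3$ have revenue $6$ each. Their routes and their lots $\beta_1,\beta_2,\beta_3$ are as follows:
\[
\begin{array}{c|ccc}
 & a_1 & a_2 & a_3\\ \hline
\text{Case I} & A_1,\ \beta_1=0.1 & A_0,\ \beta_2=1 & A_2,\ \beta_3=0.1\\
\text{Case II} & A_0,\ \beta_1=10 & A_1,\ \beta_2=1 & A_2,\ \beta_3=0.1
\end{array}
\]
For $1\le j\le k$ there is also a distributor $h_j$ on route $A_j$. Distributors $h_1$ and $h_2$ have lot $4$ and revenue $-3$. Each of $h_3,\dots,h_k$ has lot $2$ and revenue $-3/(k-2)$. We group them into the teams $H_1=\{h_1\}$, $H_2=\{h_2\}$ and $H_3=\{h_3,\dots,h_k\}$. A team loses $3$ when all its members order.

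Services outside $Y$ are free. A service in $Y$ has unit price $w$ up to load $\tau-1/2$ and unit price $0$ from load $\tau$ on, with linear interpolation, where
\[
\begin{array}{c|cccc}
 & \ell_1 & \ell_2 & \ell_3 & \ell_4,\dots,\ell_k\\ \hline
w & 3/\beta_1 & 3\text{ (cycle)},\ 1\text{ (domino)} & 3/\beta_3 & 3\\
\tau & \beta_1+2 & 4 & \beta_3+2 & 4
\end{array}
\]

We claim that $u(N)\le12$. A plan in which some $a_j$ does not order earns at most $12$. If all three order, we must show that bills and team losses total at least $6$.

If only part of $H_3$ orders, then for some $j\ge4$ exactly one of $h_{j-1},h_j$ orders. Service $\ell_j$ then has load $2$ and bill $6$. We may therefore assume that each team orders entirely or not at all. If at least two teams order, they lose at least $6$. The remaining plans are handled by three observations:
\begin{itemize}
\item If neither $H_1$ nor $H_3$ orders, the load of $\ell_1$ lies in $[\beta_1,\beta_1+1]$, and its bill is at least $3$.
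\item If neither $H_2$ nor $H_3$ orders, the load of $\ell_3$ is $\beta_3$, and its bill is $3$.
\item If only $H_3$ orders, the load of $\ell_2$ lies in $[1,1.2]$ for a cycle and in $[3,3.2]$ for a domino. Its bill is at least $3$.
\end{itemize}
So with one team there is a loss of $3$ and a bill of at least $3$, and with no team there are two such bills. This proves the claim.

Now consider
\[
S_1=H_1\cup\{a_1,a_2\},\qquad S_2=H_2\cup\{a_2,a_3\},\qquad S_3=H_3\cup\{a_1,a_3\}.
\]
When all members order, each of these coalitions has revenue $9$. Coalition $S_1$ pays nothing. Coalition $S_2$ pays nothing in Case I, and $0.3$ on $\ell_1$ in Case II. Coalition $S_3$ pays only on $\ell_2$, where its bill is $0.6$ for a cycle and at most $2.2$ for a domino. A core allocation $x$ would be nonnegative, and no player belongs to all three coalitions. Hence
\[
24\ge2x(N)\ge u(S_1)+u(S_2)+u(S_3)\ge9+8.7+6.8=24.5,
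\]
a contradiction.
\end{proof}

The construction does not depend on decreasing bills or on indivisible lots. Adding a constant $\eta$ to every tariff and $\eta|P_i|q_i$ to every revenue leaves the game unchanged. For large $\eta$, all tariffs are then positive and all bills increasing. Next, extend $R_i$ to the interval between $0$ and the lot by the formula $\max_{x\in X_i}\{R_i(x)-\Lambda|q_i-x|\}$. For large $\Lambda$ the game is again unchanged, because bills are Lipschitz and so rounding each $q_i$ to a maximizing $x$ loses nothing.

We can now state the main result.

\begin{theorem}\label{main}
Consider the following statements about a route system $\mathcal P$:
\begin{itemize}
\item[(i)] $\mathcal P$ is $\gamma$-acyclic;
\item[(ii)] every network situation on $\mathcal P$ has a vector of equivalent prices;
\item[(iii)] every network game on $\mathcal P$ is balanced.
\end{itemize}
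Then (i) implies (ii), and (ii) implies (iii). If $\mathcal P$ satisfies LA, the three statements are equivalent.
\end{theorem}

\begin{proof}
Apply Proposition \ref{exist}, Lemma \ref{stable} and Proposition \ref{counter}, in that order.
\end{proof}

\begin{example}\label{ex}
Three distributors buy from one farmer (service $0$), and distributors $2$ and $3$ also share a truck (service $t$). Their lots are $4,4,2$ and their revenues are $28,40,6$. The bills are
\[
B_0(y)=\min\{5y,\max\{40,4y\}\},\qquad B_t(y)=\min\{3y,\max\{12,2y\}\}.
\]
The network game is
\[
\begin{array}{c|ccccccc}
S&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&N\\ \hline
u(S)&8&8&0&16&8&8&22
\end{array}
\]
In the grand coalition everyone orders. Charging each distributor the resulting unit prices gives the payoffs $(12,16,-6)$, which are not stable. At the prices $(c_0,c_t)=(4.25,3)$, a gain is possible only if distributor $3$ orders, with regret $8.5$. The gains total at most $2.5+6=8.5$, with equality when everyone orders. So $c$ is a vector of equivalent prices, and $\pi(c)=(11,11,0)$ is in the core.
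\end{example}

Existence does not require transferable utility. Suppose that distributor $i$ evaluates an order $q_i$ and a payment $m_i\in\R$ by a continuous function $U_i(q_i,m_i)$. Assume that $U_i(q_i,\cdot)$ is strictly decreasing and that its range does not depend on $q_i$. This includes a risk-averse distributor who fixes his order and payment before learning his demand $\xi$: take $U_i=\E\,V_i(R_i(q_i,\xi)-m_i)$, with $V_i$ continuous and strictly increasing, and $R_i$ bounded and continuous in $q_i$.

\begin{proposition}\label{ntu}
For such preferences and a $\gamma$-acyclic route system, there are a plan and payments that exactly cover its bills, such that no coalition paying its own bills can make all its members at least as well off and one of them better off.
\end{proposition}

\begin{proof}
Let $m_i(c,q_i)$ be the unique payment with
\[
U_i(q_i,m_i(c,q_i))=\max_{x\in X_i}U_i(x,c(P_i)x).
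\]
It is continuous and at most $c(P_i)q_i$, with equality when $q_i$ attains the maximum. Thus $\rho_i=c(P_i)q_i-m_i(c,q_i)$ satisfies (R). Take $c$ and $q^*$ from Proposition \ref{exist}, and charge $m_i(c,q_i^*)$. By the equality in Lemma \ref{stable}, these payments exactly cover the bills. A coalition $S$ that improved with a plan $q$ would pay less than $\sum_{i\in S}m_i(c,q_i)$ in total. By (\ref{key}), this would not cover its bills.
\end{proof}

\section{Cooperation and compensation to the farmers}

Let $M$ be a set of farmers. We identify farmer $j$ with the service of buying from him, so $M\subseteq L$. His harvest is $Q_j>0$, its cost is $C_j\ge0$, and his compensation per unsold kilogram is $\overline b_j>0$. A coalition that contains him may sign the contract of Bekolli et al. (2023), which replaces the bill $B_j(y)$ by
\[
\frac{C_j}{Q_j}\,y+\overline b_j(Q_j-y)=\kappa_jy+F_j,\qquad\text{where }\ \kappa_j=\frac{C_j}{Q_j}-\overline b_j,\quad F_j=\overline b_jQ_j .
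\]
We assume that harvests are not depleted, in the following sense.

\begin{description}
\item[(NDH)] The constraints $y_j(q)\le Q_j$ can be omitted without changing the value of any coalition.
\end{description}

We omit them from now on. For $S\subseteq N$ and $T\subseteq M$, let $u^T(S)$ be the largest profit of $S$ when exactly the contracts of the farmers in $T$ are signed.

\begin{definition}
The game with farmers $(N\cup M,v)$ is given by
\[
v(S\cup T)=\max_{T'\subseteq T}u^{T'}(S),\qquad S\subseteq N,\ T\subseteq M.
\]
\end{definition}

No group can receive more than its marginal contribution in a core allocation. The next theorem shows that, apart from nonnegativity, this is the only limit on the compensation of the farmers.

\begin{theorem}\label{farmers}
Let $\mathcal P$ be $\gamma$-acyclic and assume NDH. A vector $z\in\R^M$ is the farmers' part of an allocation in $Core(N\cup M,v)$ if and only if
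\begin{equation}\label{bounds}
z\ge0\quad\text{and}\quad z(T)\le v(N\cup M)-v(N\cup(M\setminus T))\ \text{ for all }T\subseteq M.
\end{equation}
In that case the distributors' part can be chosen of the form $\pi(c)$. In particular, $v$ is balanced.
\end{theorem}

\begin{proof}
Necessity follows from $v(\{j\})=0$ and the core constraints of the coalitions $N\cup(M\setminus T)$.

Suppose that $z$ satisfies (\ref{bounds}). We treat $z_j$ as a fee for access to the contract of farmer $j$. Replace his tariff by
\[
b_j^z(y)=\min\Big\{b_j(y),\ \kappa_j+\frac{F_j+z_j}{y}\Big\}\quad(y>0),\qquad b_j^z(0)=b_j(0).
\]
Since $F_j+z_j>0$, this tariff is continuous and nonincreasing. Its bill is $\min\{B_j(y),\kappa_jy+F_j+z_j\}$ for all $y\ge0$. We obtain a network situation on the same route system, whose game is
\[
\widehat u(S)=\max_{T\subseteq M}\{u^T(S)-z(T)\}=\max_{T\subseteq M}\{v(S\cup T)-z(T)\}.
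\]
The second equality uses $z\ge0$. By (\ref{bounds}), the last maximum is attained at $T=M$ when $S=N$.

Proposition \ref{exist} and Lemma \ref{stable} give $x=\pi(c)\in Core(N,\widehat u)$. Then $x(N)+z(M)=v(N\cup M)$, and $x(S)+z(T)\ge v(S\cup T)$ for all $S$ and $T$. So $(x,z)$ is in the core of $v$. Finally, $z=0$ always satisfies (\ref{bounds}).
\end{proof}

Under LA, $\gamma$-acyclicity is also necessary for all such games to be balanced. In the situation of Proposition \ref{counter}, take $\overline b_j=1$ and $Q_j$ large. No contract is then worth signing, the farmers are null players, and the core remains empty.

Now suppose that there is a single farmer $0$, who lies on every route, and write $S_0=S\cup\{0\}$. Call $\mathcal P$ a \emph{tree system} if, for any two services, the sets of routes that use them are nested or disjoint.

\begin{corollary}\label{one}
With a single farmer on every route, $\mathcal P$ is $\gamma$-acyclic if and only if it is a tree system. In that case, under NDH, the farmer's core payoffs form the whole interval $[0,\,v(N_0)-v(N)]$.
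\end{corollary}

\begin{proof}
Two services whose sets of routes are neither nested nor disjoint form a domino with service $0$. Conversely, every obstruction contains two such services: $\ell_1,\ell_2$ in a cycle and $\ell_1,\ell_3$ in a domino. The second claim follows from Theorem \ref{farmers}.
\end{proof}

An MDF-game that satisfies NDH in the sense above is the case $L=\{0\}$, because the sustainable compensation assumption of Bekolli et al. (2023) makes signing the contract optimal. They write $r(S)$ and $r(S_0)$ for the farmer's receipts at the optimal orders of $S$ and $S_0$, and regard him as satisfied by a payoff $z$ if
\[
r(N_0)+z\ge r^*:=\max_{S\subseteq N}\{r(S),r(S_0)\}.
\]
Their FC-allocation is stable but may not satisfy him, and their MPC-allocation satisfies him but may be unstable. By Corollary \ref{one}, an allocation with both properties exists if and only if
\[
r^*-r(N_0)\le v(N_0)-v(N).
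\]
To obtain one, give the farmer any $z$ between these two numbers and give distributor $i$ the amount $\pi_i(c)$, where the number $c$ solves $\sum_i\pi_i(c)=v(N_0)-z$. All solutions give the same payoffs, since each $\pi_i$ is nonincreasing.

\begin{example}
In Example \ref{ex}, let the harvest be $12$, its cost $24$ and the compensation $1$. The contract bill is $y+12$, so $v(N_0)=40$ and $v(N)=22$. The farmer's core payoffs are $[0,18]$. The core allocation that gives him $18$ and the distributors $(11,11,0)$ raises his receipts from $22$ to $40$, the amount that the three distributors would jointly pay at his tariff.
\end{example}

\section{Incentives to cooperate on arbitrary networks}

We return to the distributors' game and drop all assumptions on $\mathcal P$. An agricultural cooperative may be able to reserve part of each discount for the full alliance. For $\theta\in[0,1]$, let $u_\theta$ be the network game with tariffs $(1-\theta)b_\ell(0)+\theta b_\ell(y)$, in which a coalition keeps a fraction $\theta$ of every discount.

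\begin{definition}
An allocation $x\in\R^N$ is $\theta$-stable if $x(N)=u(N)$ and $x(S)\ge u_\theta(S)$ for all $S\subseteq N$.
\end{definition}

The following proof adapts the standard independent rounding argument for coverage problems (see Agrawal et al., 2012). The sharpness example follows a construction of Cornu\'ejols et al. (1977).

\begin{theorem}\label{share}
If $0\le\theta\le1-1/e$, every network situation has a $\theta$-stable allocation. If $1-1/e<\theta\le1$, some network situation has none.
\end{theorem}

\begin{proof}
Let $\theta\le1-1/e$. Apply the Bondareva--Shapley theorem to the game that equals $u_\theta$ on proper coalitions and $u(N)$ on $N$. It suffices to show that $\sum_S\lambda_Su_\theta(S)\le u(N)$ for balanced weights $\lambda$. Define
\[
d_i(q_i)=R_i(q_i)-q_i\sum_{\ell\in P_i}b_\ell(0),\qquad
s_i(q)=q_i\sum_{\ell\in P_i}\big(b_\ell(0)-b_\ell(y_\ell(q))\big).
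\]
The saving $s_i$ is nonnegative and nondecreasing in $q$. For an optimal plan $q^S$ of $S$ in $u_\theta$, we have $u_\theta(S)=\sum_{i\in S}\big(d_i(q_i^S)+\theta s_i(q^S)\big)$.

Select each coalition $S$ independently with probability $\lambda_S$. Let $W$ be the coordinatewise maximum of the selected plans, or $0$ if there is none. By the union bound, $W_i$ is dominated by a variable that takes the value $q_i^S$ with weight $\lambda_S$, for $S\ni i$. We can therefore construct a random plan $Z\ge W$ whose coordinates have these laws. Then
\[
\E\,d_i(Z_i)=\sum_{S\ni i}\lambda_Sd_i(q_i^S).
\]
For $t>0$, let $p(t)\le1$ be the total weight of the coalitions $S\ni i$ with $s_i(q^S)\ge t$. If one of them is selected, then $s_i(Z)\ge t$. Hence
\[
\Pr(s_i(Z)\ge t)\ge1-e^{-p(t)}\ge(1-1/e)\,p(t).
\]
Integration over $t$ gives $\E\,s_i(Z)\ge\theta\sum_{S\ni i}\lambda_Ss_i(q^S)$. Consequently,
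\[
u(N)\ge\sum_{i\in N}\E\big[d_i(Z_i)+s_i(Z)\big]\ge\sum_S\lambda_Su_\theta(S).
\]

For sharpness, take integers $m>k\ge1$ and $\delta>0$. The services are the $k$-element subsets of $\{1,\dots,m\}$. Each has unit price $w=1/\binom mk$ up to load $1$ and unit price $0$ from load $1+\delta$ on, with linear interpolation. For every service $\ell$, a distributor $a_\ell$ has route $\{\ell\}$, lot $1$ and revenue $w$. For every $j\le m$, a distributor $h_j$ has route $\{\ell:j\in\ell\}$, lot $\delta$ and revenue $-k/(em)$.

The revenue of $a_\ell$ minus the bill of $\ell$ is at most $w$, and it is zero if no $h_j$ with $j\in\ell$ orders. If $t$ denotes the number of distributors $h_j$ who order, this gives
\[
u(N)\le\max_{0\le t\le m}\Big\{1-\binom{m-t}{k}\Big/\binom mk-\frac{tk}{em}\Big\}.
\]
As $m\to\infty$, the right side tends to $\max_{0\le s\le k}\{1-(1-s/k)^k-s/e\}$. As $k\to\infty$, this tends to $\max_{s\ge0}\{1-e^{-s}-s/e\}=1-2/e$.

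On the other hand, the coalition $S_j=\{h_j\}\cup\{a_\ell:j\in\ell\}$ satisfies
\[
u_\theta(S_j)\ge\frac km\Big(1-(1-\theta)(1+\delta)-\frac1e\Big)\ge\frac km\Big(\theta-\delta-\frac1e\Big).
\]
A $\theta$-stable allocation is nonnegative, and each player belongs to at most $k$ of these $m$ coalitions. Its existence therefore implies $u(N)\ge\theta-\delta-1/e$. If $\theta>1-1/e$, this fails when $\delta$ is small, $k$ is large and $m$ is large enough given $k$.
\end{proof}

\section{Concluding Remarks}

With fixed routes and local access, decreasing unit prices guarantee stable cooperation exactly on the $\gamma$-acyclic route systems. For a single farmer who supplies every route, these are the tree systems. On $\gamma$-acyclic systems, stable payoffs for the distributors can be expressed through flat prices. If harvests are not depleted, the farmers can receive any nonnegative compensation within their joint marginal contributions. On arbitrary systems, $1/e$ is the smallest share of the discounts whose reservation for the full alliance always secures stability.

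Three questions remain. First, we do not know whether local access can be dropped from the converse in Theorem \ref{main}. Second, our equivalent prices come from a fixed point theorem, and we have not determined the complexity of computing them. Third, we have not treated distributors who choose among routes or who exchange stock after observing demand. Lemma \ref{coupling} does not apply directly to those models.

\end{document}
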